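\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\Block}{\mathit{Block}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\At}{\mathit{At}}

\title{Query Answering over Context Acyclic Quad-Systems with
Forall-Existential Local Rules: Decidable Exactly When Witnesses Can Be Shared}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A quad-system consists of RDF triples divided into contexts, forall-existential
bridge rules between the contexts, and a local semantics applied inside each
context. Joseph, Kuper and Serafini proved that conjunctive query entailment is
decidable for \emph{context acyclic} quad-systems, by an argument that needs the
local semantics to create no new values. We determine how far their theorem
extends. Let the local semantics be any finite set of forall-existential rules
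and negative constraints, without equality or disjunction. Call it
\emph{shareable} if it forces any finitely many matches of a rule body to have a
common witness, apart from witness components taken from the match itself. For a
shareable semantics, entailment over context acyclic quad-systems is in
2EXPTIME, and in PTIME for data complexity, even though all universal models may
have infinite treewidth. For every other semantics of this form it is
undecidable. Consequently, among the classes of such rule sets that contain
Datalog and are closed under union and renaming of predicates, the shareable
sets form the greatest class with decidable query entailment.
\end{abstract}

\section{Introduction}

Knowledge on the Semantic Web is often stored as \emph{quads} $c\colon(s,p,o)$,
which record the context $c$ in which a triple holds. Two kinds of inference act
on such data. A \emph{local semantics}, such as RDFS, derives triples inside a
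context. \emph{Bridge rules} move information between contexts, and may create
new values when they do. Joseph, Kuper and Serafini~\cite{JKS} call the
combination a \emph{quad-system}. They showed that query answering is
undecidable in general, and decidable if the system is \emph{context acyclic},
that is, if no context in which bridge rules create values lies on a cycle of
bridge rules.

The appeal of this test is that it does not look at the local semantics. The
local semantics is only asked to have a closure of polynomial size, computable
in polynomial time. However, the proof also uses that the closure contains no
new values, and the sequel~\cite{JKMS} makes this an explicit requirement. It
excludes existential axioms, which are at the centre of ontology languages. This
raises the question:
\begin{quote}
For which local semantics does context acyclicity give decidability?
\end{quote}
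One might expect the answer to depend on whether the local closure terminates.
It does not. Write $A(x)$ for $(x,\texttt{rdf:type},A)$ and $P(x,y)$ for
$(x,P,y)$, and consider three local semantics, of which the last two also
declare $\pr{before}$ transitive:
\begin{align*}
\Sigma_1\colon\quad & \pr{Person}(x)\to\exists y\ \pr{mother}(x,y),\\
\Sigma_2\colon\quad & \pr{Time}(x)\to\exists y\ \pr{Time}(y)\wedge\pr{before}(x,y),\\
\Sigma_3\colon\quad & \pr{Time}(x)\wedge\pr{Time}(x')\to\exists y\
   \pr{Time}(y)\wedge\pr{before}(x,y)\wedge\pr{before}(x',y).
\end{align*}
The closure under $\Sigma_1$ is complete after one round. The set $\Sigma_3$ is
logically stronger than $\Sigma_2$, and generates an infinite clique from a
single triple. Yet query answering over context acyclic quad-systems is
undecidable for $\Sigma_1$ and $\Sigma_2$, and decidable for $\Sigma_3$. What
distinguishes $\Sigma_3$ is that any finitely many applications of its rule can
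use the same $y$.

We answer the question for every local semantics given by finitely many
forall-existential rules and negative constraints, without equality or
disjunction. No guardedness or termination is assumed. The contributions are the
following:
\begin{enumerate}
\item We define \emph{shareable} local semantics, and show that for them query
entailment over context acyclic quad-systems keeps the upper bounds
of~\cite{JKS}: 2EXPTIME in combined and PTIME in data complexity.
\item We show that for every other local semantics of the above form the problem
is undecidable. The main step (Lemma~\ref{lem:main}) shows that if witnesses can
always be shared one variable at a time, then they can be shared for all
variables together.
\item We deduce a maximality theorem for existential rules in general. The
shareable sets form the greatest decidable class of such rule sets that contains
Datalog and is closed under union and renaming of predicates.
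\end{enumerate}
Section~\ref{sec:systems} fixes the setting. Section~\ref{sec:undec} identifies
a source of undecidability, and Section~\ref{sec:dec} presents the decidable
class. Section~\ref{sec:exact} shows that these two cases are exhaustive.
Earlier work is discussed in Section~\ref{sec:related}, and
Section~\ref{sec:conclusion} summarizes the results.

\section{Quad-Systems with Rule-Based Local Semantics}\label{sec:systems}

A \emph{pattern} is a set of triples whose entries are constants or variables.
Variables may occur in any position. A finite pattern is also read as a
conjunction. A \emph{homomorphism}, or \emph{match}, is a map that fixes
constants and preserves triples.

\begin{definition}[Local semantics]
A \emph{local semantics} $\Sigma$ is a finite set of \emph{rules}
$\beta(\vec x)\to\exists\vec y\,\eta(\vec x,\vec y)$ and \emph{constraints}
$\beta(\vec x)\to\bot$. Here $\beta,\eta$ are finite patterns, $\vec x$ lists
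the variables of $\beta$, and $\vec y$ lists the other variables of $\eta$.
\end{definition}
Bodies may be empty. We write $K$ for the set of constants of $\Sigma$. The
\emph{terms} of a pattern are its entries together with $K$. Constants outside
$K$ play no special role for $\Sigma$, so we may treat them as variables when
reasoning about $\Sigma$ alone. There is no built-in equality, but
\texttt{owl:sameAs} may be axiomatized by ordinary rules.

\paragraph{Bridge rules.}
A \emph{bridge rule} (BR) is a rule built from quads $c\colon(s,p,o)$ in place
of triples, where each $c$ is a context identifier. For a formula $\psi$ over
triples, $c\colon\psi$ places all of its triples in the context $c$.

\begin{definition}[Quad-system]
A \emph{quad-system over $\Sigma$} is a pair $QS=\langle Q,R\rangle$ of a finite
set $Q$ of ground quads, the \emph{data}, and a finite set $R$ of BRs. A
\emph{model} of $QS$ is a set of quads, possibly over additional elements, that
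contains $Q$, satisfies $R$, and in which the triples of each context satisfy
$\Sigma$.
\end{definition}
This is the first-order reading of local rules used in~\cite{JKMS}. Where we say
so explicitly, we also allow \emph{plain} contexts, to which $\Sigma$ does not
apply. A boolean \emph{contextualized conjunctive query} (CCQ) is an
existentially closed conjunction of quads. It is \emph{entailed} by $QS$ if it
holds in every model. For data complexity, everything except $Q$ is fixed.

\begin{definition}[Context acyclicity~\cite{JKS}]
The \emph{dependency graph} of $QS$ has an edge from $c$ to $c'$ whenever some
BR has $c$ in its body and $c'$ in its head. A context is a \emph{triple
generating context} (TGC) if the head of some BR places an existential variable
in it. The system is \emph{context acyclic} if no TGC lies on a cycle of this
graph, loops included.
\end{definition}

\paragraph{The local chase.}
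A \emph{chase sequence} $M_0\subseteq M_1\subseteq\cdots$ starts from a
countable pattern. Each step applies one rule of $\Sigma$ to one match of its
body, using fresh \emph{nulls} for the existential variables, and every match is
eventually treated. The union $M$ is the \emph{chase} of $M_0$. A pattern is
\emph{consistent} if it has a match in a model of $\Sigma$. We use the following
standard facts~\cite{FKMP,DNR}, for consistent $M_0$.
\begin{itemize}
\item $M$ is a model of $\Sigma$, and every homomorphism from some $M_t$ to a
model of $\Sigma$ extends to $M$.
\item Let $M_t$ be finite. A conjunctive formula $\psi$ about terms of $M_t$
holds in $M$ iff $\Sigma$ entails the rule $M_t\to\psi$, in which the variables
and nulls of $M_t$ are universally quantified.
\end{itemize}
Often $M_0$ will be a union of copies $\beta(\vec x^i)$ of a consistent pattern,
with disjoint variables. Mapping some copies onto others then extends to a
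homomorphism from $M$ to the chase of the remaining copies. We call this
\emph{folding}.

The next lemma allows us to replace a term of a model by any nonempty set of
elements. We call this \emph{duplicating} the term.

\begin{lemma}\label{lem:dup}
Let $N$ be a model of $\Sigma$, and let $\pi$ map a set $\Delta\supseteq K$ onto
the terms of $N$, fixing $K$. Let $N'$ consist of the triples over $\Delta$ whose
image is in $N$. Then $N'\models\psi(\vec a)$ iff $N\models\psi(\pi\vec a)$, for
every conjunctive formula $\psi$ with constants in $K$ and every $\vec a$ over
$\Delta$. In particular, $N'$ is a model of $\Sigma$.
\end{lemma}
\begin{proof}
A match in $N'$ composes with $\pi$. A match in $N$ lifts to $N'$ by choosing
preimages for the quantified variables. For the last statement, apply this to
the bodies and heads of $\Sigma$. \qed
\end{proof}

\section{Query Answering with Private Witnesses}\label{sec:undec}

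Fix a local semantics $\Sigma$, and call a rule \emph{valid} if $\Sigma$ entails
it. A \emph{marked rule} is a rule with constants in $K$, written as
\begin{equation}\label{eq:marked}
\beta(\vec x)\to\exists\vec y\ \Phi(\vec x,\vec y),
\qquad\text{where }\Phi=\exists\vec z\,\varphi(\vec x,\vec y,\vec z).
\end{equation}
The variables $\vec y$ are \emph{marked}, and must occur in $\varphi$. The
\emph{$k$-fold version} of~(\ref{eq:marked}) is the marked rule
\[
\beta(\vec x^1)\wedge\dots\wedge\beta(\vec x^k)\ \to\
\exists\vec y\ \Phi(\vec x^1,\vec y)\wedge\dots\wedge\Phi(\vec x^k,\vec y).
\]
Thus the $k$ matches use the same $\vec y$, but each has its own $\vec z$. The
$k$-fold version implies the $k'$-fold version for $k'\le k$. A
\emph{specialization} of~(\ref{eq:marked}) substitutes variables from $\vec x$
or constants from $K$ for some of the marked variables, and leaves the others
marked. It is \emph{proper} if at least one variable is substituted.

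\begin{definition}[Private rule]
A valid marked rule with exactly one marked variable is \emph{private} if
neither its $2$-fold version nor any of its proper specializations is valid.
\end{definition}
For instance, the displayed rules of $\Sigma_1$ and $\Sigma_2$ are private for
these semantics.

\begin{lemma}\label{lem:private}
Let $\beta(\vec x)\to\exists y\,\Phi(\vec x,y)$ be private. Then $\beta$ is
consistent and $\vec x$ is nonempty. In the chase $C$ of countably many disjoint
copies $\beta(\vec x^i)$, the sets
$W_i=\{w\mid C\models\Phi(\vec x^i,w)\}$ are nonempty, are pairwise disjoint,
and consist of nulls.
\end{lemma}
\begin{proof}
If $\beta$ were inconsistent or $\vec x$ empty, the $2$-fold version would be
valid. The sets $W_i$ are nonempty because the rule is valid. If $W_i$ and $W_j$
meet for $i\ne j$, folding all other copies onto copy $i$ shows that the
$2$-fold version is valid. If $W_i$ contains a term that is not a null, folding
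all copies onto one shows that a proper specialization is valid. \qed
\end{proof}

We reduce from the following standard problem. Let $\mathcal N_e$ be the
structure on $\mathbb N$ with $\pr{zero}=\{0\}$, $\pr{mark}=\{e\}$ and the
successor relation $\pr{succ}$. There is a Datalog program $\Pi$, whose derived
predicates are binary and include $\pr{halt}$, for which it is undecidable,
given $e$, whether $\Pi$ derives a $\pr{halt}$ fact from $\mathcal N_e$. To
obtain $\Pi$, fix a one-tape Turing machine whose halting on unary inputs is
undecidable. Let $S_a(t,i)$ say that at step $t$ cell $i$ carries $a$, a tape
symbol possibly paired with a state. The first row is defined from $\pr{zero}$,
$\pr{mark}$, $\pr{succ}$ and its transitive closure. Every later entry is
determined by at most three entries of the previous row.

\begin{theorem}\label{thm:undec}
Suppose that $\Sigma$ has a private rule.
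\begin{enumerate}
\item[(i)] If one plain context is allowed, then there are a fixed set of BRs
without existential variables and a fixed CCQ for which entailment, given the
data, is undecidable.
\item[(ii)] CCQ entailment for context acyclic quad-systems over $\Sigma$ is
undecidable even without plain contexts, with the BRs as part of the input.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (i) here and (ii) in the appendix. Let
$\beta(x_1,\dots,x_r)\to\exists y\,\Phi$ be private. The idea is to send a match
of $\beta$ to $r$ contexts, collect one witness from each, and use these $r$
witnesses as the next match.

Take a plain context $d$, and contexts $c_{p,j}$ governed by $\Sigma$ for
$p\in\{0,1\}$ and $1\le j\le r$. Put
$\Block_p(\vec x)=\bigwedge_j d\colon\pr{pos}_{p,j}(x_1,x_j)$. For $p\in\{0,1\}$
we use the BRs
\begin{gather}
\Block_p(\vec x)\ \to\ \textstyle\bigwedge_j c_{p,j}\colon\beta(\vec x),
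  \label{eq:feed}\\
\Block_p(\vec x)\wedge\textstyle\bigwedge_j c_{p,j}\colon\Phi(\vec x,y_j)\ \to\
  \Block_{1-p}(\vec y)\wedge d\colon\pr{succ}(x_1,y_1).\label{eq:collect}
\end{gather}
Variables quantified inside a body are renamed apart and become body variables.
As BRs from $d$ to $d$, we add the rules of $\Pi$ and
\begin{gather*}
\pr{sim}(u,x)\wedge\pr{next}(u,u')\wedge\pr{succ}(x,x')\to\pr{sim}(u',x'),\\
\pr{sim}(u,x)\wedge\pr{last}(u)\to\pr{mark}(x).
\end{gather*}
The data for $e$ use fresh constants $\vec a,u_0,\dots,u_e$. They consist of
$\Block_0(\vec a)$ and, in $d$, the facts $\pr{zero}(a_1)$, $\pr{sim}(u_0,a_1)$,
$\pr{last}(u_e)$, and $\pr{next}(u_i,u_{i+1})$ for $i<e$. The query asks for a
$\pr{halt}$ fact in $d$.

By (\ref{eq:feed}), (\ref{eq:collect}) and the validity of the private rule,
every model contains tuples $\vec a^0=\vec a,\vec a^1,\dots$ with
$\Block_{\ell\bmod2}(\vec a^\ell)$ and $d\colon\pr{succ}(a^\ell_1,a_1^{\ell+1})$.
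So $\ell\mapsto a_1^\ell$ is a homomorphism from $\mathcal N_e$ to context $d$.
Hence the query is entailed if $\Pi$ derives a $\pr{halt}$ fact from
$\mathcal N_e$.

For the converse we construct a model. Let $C_{p,j}$ be a chase of the copies
$\beta(\vec x^\ell)$ with $\ell\equiv p\pmod2$, using different nulls for
different pairs $(p,j)$. Let $W_{\ell,j}$ be the set that
Lemma~\ref{lem:private} associates with $\vec x^\ell$ in $C_{p,j}$. Put
\[
X_{0,j}=\{a_j\},\qquad X_{\ell+1,j}=W_{\ell,j},\qquad
X_\ell=X_{\ell,1}\times\dots\times X_{\ell,r}.
\]
The sets $X_{\ell,j}$ are nonempty and pairwise disjoint. We say that their
elements have \emph{level} $\ell$. For $\ell\equiv p$, they contain no term of
any $C_{p,j'}$. We can therefore interpret $c_{p,j}$ as $C_{p,j}$ with each
$x^\ell_i$ duplicated into $X_{\ell,i}$. This satisfies $\Sigma$ by
Lemma~\ref{lem:dup}.

In $d$, let $\pr{pos}_{p,j}$ be the union of the sets
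$X_{\ell,1}\times X_{\ell,j}$ with $\ell\equiv p$. Let $\pr{sim}$ relate $u_\ell$
to $X_{\ell,1}$, and let $\pr{next}$ and $\pr{last}$ be as in the data. A
predicate of $\Pi$ holds of elements of $\bigcup_\ell X_{\ell,1}$ iff it holds
of their levels in the least model of $\Pi$ over $\mathcal N_e$, and it holds of
no other elements.

Now $\Block_p(\vec x)$ holds iff $\vec x\in X_\ell$ for some $\ell\equiv p$. So
(\ref{eq:feed}) is satisfied. For such $\vec x$, if
$c_{p,j}\colon\Phi(\vec x,y_j)$ holds then $y_j\in W_{\ell,j}$, by
Lemma~\ref{lem:dup} and because nulls were not duplicated. So
(\ref{eq:collect}) is satisfied. The data and the remaining BRs hold by
construction. In this model the query holds only if $\Pi$ derives a $\pr{halt}$
fact from $\mathcal N_e$. \qed
\end{proof}
The systems in (i) have no TGC, so they are context acyclic.

\section{Shareable Local Semantics: A decidable class}\label{sec:dec}

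\begin{definition}[Shareability]
A marked rule has \emph{common witnesses} if its $k$-fold version is valid for
every $k\ge1$. It is \emph{shareable} if some specialization of it, proper or
not, has common witnesses. A local semantics is \emph{shareable} if each of its
rules, with all existential variables marked, is shareable.
\end{definition}

\begin{example}
A valid rule without marked variables has common witnesses. So every local
semantics without existential variables is shareable, and we may add rules whose
head shares no variable with the body.

The semantics $\Sigma_3$ is shareable, since by induction and transitivity any
finitely many time points have a common later one. Both of its rules are needed
for this. Without transitivity, each null of the chase has at most two
predecessors, and the $2$-fold version fails. A universal model of $\Sigma_3$
and $\pr{Time}(a)$ has no $\pr{before}$ loop, because it maps to
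$(\mathbb N,<)$. It therefore contains an infinite clique.
\end{example}

So a terminating chase is not available. Instead we create one tuple of
witnesses per rule at each moment of time, and let it serve all matches found
earlier. If time is dense, the result has enough symmetry to be computed.

Let $QS=\langle Q,R\rangle$ be a quad-system over $\Sigma$, possibly with plain
contexts. Replace each existential variable of a BR by a Skolem term in the
variables common to its body and head. A \emph{choice} $\sigma$ assigns to each
rule $\rho$ of $\Sigma$ a specialization
$\beta_\rho(\vec x)\to\exists\vec y\,\eta_\rho(\vec x,\vec y)$, which need not
be valid. For each context $c$ governed by $\Sigma$ and each $t\in\mathbb Q$,
let $\vec e_{c,\rho}(t)$ be a tuple of new terms, one for each variable of this
$\vec y$. Let $T_\sigma$ be the least set of pairs $(q,t)$, read ``the quad $q$
holds at time $t$'', that is closed under the following steps.
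\begin{enumerate}
\item[(T0)] Every quad of $Q$ holds at every time.
\item[(T1)] A quad that holds at $s$ holds at every $t>s$.
\item[(T2)] If the body of an instance of a Skolemized BR holds at $t$, so does
its head.
\item[(T3)] If $c$ is governed by $\Sigma$, $c\colon\beta_\rho(\vec a)$ holds at
$s$, and $s<t$, then $c\colon\eta_\rho(\vec a,\vec e_{c,\rho}(t))$ holds at $t$.
\end{enumerate}
Let $U_\sigma$ be the set of quads that hold at some time.

\begin{lemma}\label{lem:timed}
Let $\Sigma$ be shareable. Then $QS$ entails a boolean CCQ iff, for every choice
$\sigma$, the set $U_\sigma$ satisfies the CCQ or violates a constraint in a
context governed by $\Sigma$.
\end{lemma}
\begin{proof}
By (T1), any finitely many quads of $U_\sigma$ hold at a common time. So
$U_\sigma$ satisfies $Q$, $R$ and the chosen specializations, which imply the
rules of $\Sigma$. If it violates no constraint, it is a model. This proves the
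``only if'' direction.

For the converse, choose $\sigma$ so that every specialization has common
witnesses. It suffices to map the quads of an arbitrary finite derivation
homomorphically into an arbitrary model $N$ of $QS$. Indeed, a match of the CCQ
then transfers to every model, and a violated constraint shows that there is no
model.

Interpret the Skolem functions in $N$ so that the Skolemized BRs hold. The
homomorphism $h$ will fix constants and commute with these functions. It remains
to define it on the tuples $\vec e_{c,\rho}(t)$. Note that a quad that holds at
$t$ contains terms from $\vec e_{c,\rho}(s)$ only for $s\le t$.

We treat the finitely many times of the derivation in increasing order. At time
$t$, consider for each $c$ and $\rho$ the steps (T3) of the derivation that
conclude at $t$. Their premises hold at earlier times, so $h$ already maps them
to finitely many matches of $\beta_\rho$ in context $c$ of $N$. If there are
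any, these matches have a common witness tuple, which we take as
$h(\vec e_{c,\rho}(t))$. The conclusions of these steps are then mapped into
$N$. By induction on the derivation, so are the conclusions of the steps
(T0)--(T2) at time $t$. \qed
\end{proof}

\begin{lemma}\label{lem:compute}
Let $QS$ be context acyclic, and let $n\ge2$ bound the total size of $\Sigma$,
$R$ and a boolean CCQ. Whether $U_\sigma$ satisfies the CCQ can be decided in
time $(\|Q\|+2)^{2^{\mathrm{poly}(n)}}$, where $\|Q\|$ is the size of the data.
\end{lemma}
\begin{proof}
Let $\lambda(c)$ be the number of TGCs that have a path, possibly of length $0$,
to $c$. Along an edge from $c$ to $c'$ we have $\lambda(c)\le\lambda(c')$. By
context acyclicity, the inequality is strict if $c'$ is a TGC. Steps (T3) keep
terms in their context and create no Skolem terms. So, by induction on
derivations, Skolem symbols are nested to depth at most $\lambda(c)\le n$ in
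context $c$. Every term therefore has at most $n^n$ leaves. A single step, or a
match of the CCQ at a common time, mentions at most $L=n^{n+1}+2$ rational
numbers.

The steps are invariant under order automorphisms of $\mathbb Q$, applied both
to times and inside the terms $\vec e_{c,\rho}(t)$. Hence so is $T_\sigma$.
Every strictly increasing map between finite subsets of $\mathbb Q$ extends to
such an automorphism. Call the image of a pair $(q,t)$ under such a map a
\emph{shift} of it.

Let $T'$ be the least set of pairs over the times $1,\dots,L$ that is closed
under those steps and shifts that stay within these times. Then
$T'\subseteq T_\sigma$. Conversely, $T'$ contains every shift into $1,\dots,L$
of every member of $T_\sigma$. This follows by induction on derivations. Shift
the whole last step into $1,\dots,L$. Its premises are in $T'$ by induction. So
one shift of the conclusion is in $T'$, and hence all are.

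Thus the CCQ holds in $U_\sigma$ iff it has a match among the quads of $T'$. The
numbers of terms, steps, shifts and candidate matches over $1,\dots,L$ are all
bounded by $(\|Q\|+2)^{2^{\mathrm{poly}(n)}}$. Forward chaining computes $T'$ in
time polynomial in this bound. \qed
\end{proof}

\begin{theorem}\label{thm:dec}
For shareable $\Sigma$, CCQ entailment for context acyclic quad-systems over
$\Sigma$ is in 2EXPTIME in combined complexity and in PTIME in data complexity.
This also holds with plain contexts, and when $\Sigma$ is part of the input and
is promised to be shareable.
\end{theorem}
\begin{proof}
There are at most $n^n$ choices $\sigma$. For each of them, apply
Lemma~\ref{lem:compute} to the CCQ and to each constraint body in each context
governed by $\Sigma$. Then use Lemma~\ref{lem:timed}. \qed
\end{proof}
Both bounds are attained already for
$\Sigma=\emptyset$~\cite{JKS}.\footnote{The 2EXPTIME reduction of~\cite{JKS} has
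loops at its TGCs. They disappear if each generating BR writes to a context of
its own, which is then copied to the intended target.}

\section{Exactness of the Class}\label{sec:exact}

There is a gap between the last two sections. If a rule is not shareable, its
witness \emph{tuple} cannot be shared, but each component might still be
shareable while the others vary. Think of the equation $x=y_1+y_2$ in an
infinite group. Either summand can be fixed for all $x$, but not both.
Theorem~\ref{thm:undec}, however, needs a single private element, which it can
pass to another context. The next lemma closes the gap. It rests on the fact
that a chase step creates only boundedly many nulls.

\begin{lemma}\label{lem:main}
If $\Sigma$ has no private rule, then every valid marked rule is shareable.
\end{lemma}
\begin{proof}
We use induction on the number $n$ of marked variables of a valid rule
$\rho\colon\beta(\vec x)\to\exists\vec y\,\Phi(\vec x,\vec y)$. The claim is
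trivial if $n=0$ or $\beta$ is inconsistent. If a proper specialization of
$\rho$ is valid, then it is shareable by induction, and so is $\rho$. Assume
therefore that no proper specialization is valid. Suppose, for a contradiction,
that the $m$-fold version of $\rho$ is not valid, where $m\ge2$ is least with
this property.

Let $n=1$. The $(m-1)$-fold version of $\rho$ is valid. Its own $2$-fold version
is not, since $2(m-1)\ge m$. A valid proper specialization of it would give one
of $\rho$, by identifying the copies of $\beta$. So it is private, a
contradiction.

Now let $n\ge2$. Let $b\ge1$ bound the number of existential variables in a rule
of $\Sigma$, and put $k=bm$. Fix a chase sequence
$M_0\subseteq M_1\subseteq\cdots$ with union $M$, where
$M_0=\beta(\vec x^1)\cup\dots\cup\beta(\vec x^k)$. Each $M_s$ is finite. As no
proper specialization of $\rho$ is valid, folding all copies onto one gives:
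\begin{equation}\label{eq:nulls}
\text{if }M\models\Phi(\vec x^i,\vec w),\text{ then all entries of }\vec w
\text{ are nulls.}
\end{equation}

\smallskip\noindent\emph{Step 1: sharing in two stages.}
Let $\theta$ substitute terms of some $M_s$ for some, but not all, of the
variables $\vec y$, and let $\vec y'$ be the remaining ones. We claim that, for
each $i$, the marked rule
\begin{equation}\label{eq:second}
M_s\to\exists\vec y'\ \Phi(\vec x^i,\vec y\theta)
\end{equation}
does not have common witnesses.

Suppose that it does. Let $\vec a$ list the distinct values of $\theta$. There
are fewer than $n$ of them. They are nulls by (\ref{eq:nulls}), because
(\ref{eq:second}) is valid. Let $\vec a'$ list the other nulls of $M_s$, and
consider the valid rule
\begin{equation}\label{eq:first}
M_0\to\exists\vec a\ (\exists\vec a'\,M_s),
\end{equation}
with $\vec a$ marked. It is shareable by induction. A valid proper
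specialization of it would give a homomorphism $g\colon M_s\to M$ that fixes
$M_0$ and sends some entry of $\vec a$ to a term that is not a null. Applying
(\ref{eq:second}) to the match $g$ in the model $M$ would contradict
(\ref{eq:nulls}). Hence (\ref{eq:first}) itself has common witnesses.

Take any $m$ matches $\vec d_1,\dots,\vec d_m$ of $\beta$ in a model $N$ of
$\Sigma$. Each $\vec d_l$, repeated $k$ times, is a match of $M_0$. The $m$-fold
version of (\ref{eq:first}) extends these matches to homomorphisms
$g_1,\dots,g_m\colon M_s\to N$ that agree on $\vec a$. The $m$-fold version of
(\ref{eq:second}), applied to $g_1,\dots,g_m$, gives common values for
$\vec y'$. Together these form one tuple $\vec w$ with
$N\models\Phi(\vec d_l,\vec w)$ for all $l$. So the $m$-fold version of $\rho$
is valid, which is a contradiction.

\smallskip\noindent\emph{Step 2: an earliest kernel.}
Write $\vec y=(\vec u,v)$, where $v$ is a single variable. Call a tuple $\vec w$
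a \emph{kernel} if $M\models\exists v\,\Phi(\vec x^i,\vec w,v)$ for all
$i\le k$. The rule $\rho$ with only $\vec u$ marked is shareable by induction,
and has no valid proper specialization. So it has common witnesses, and a kernel
exists. Let $t$ be least such that some kernel $\vec w$ consists of terms of
$M_t$. By (\ref{eq:nulls}) and $n\ge2$, we have $t\ge1$.

For each $i$, the marked rule $M_t\to\exists v\,\Phi(\vec x^i,\vec w,v)$ is
valid, and hence shareable by induction. By Step~1 it does not have common
witnesses. So a proper specialization of it is valid. That is, there is a term
$p_i$ of $M_t$ with
\[
M\models\Phi(\vec x^i,\vec w,p_i).
\]
No term occurs $m$ times among $p_1,\dots,p_k$. Otherwise, folding the other
copies onto one of these $m$ would show that the $m$-fold version of $\rho$ is
valid. At most $b$ terms of $M_t$ are not terms of $M_{t-1}$, and $k>b(m-1)$.
Hence some $p_j$ is a term of $M_{t-1}$.

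\smallskip\noindent\emph{Step 3: one chase step earlier.}
Let $\vec u'$ consist of the variables in $\vec u$ whose value in $\vec w$ is
not a term of $M_{t-1}$. Obtain $\vec w'$ from $\vec w$ by putting these
variables back in their positions. Consider the rule
\[
M_{t-1}\to\exists\vec u'\ \Bigl(\Phi(\vec x^j,\vec w',p_j)\wedge
   \bigwedge_{i\ne j}\exists v\,\Phi(\vec x^i,\vec w',v)\Bigr),
\]
with $\vec u'$ marked. It is valid, since its head holds in $M$, and it has
fewer than $n$ marked variables. By induction, some specialization of it has
common witnesses. This specialization leaves a variable marked, for otherwise it
would give a kernel consisting of terms of $M_{t-1}$. Deleting the conjuncts
with $i\ne j$ leaves a rule of the form (\ref{eq:second}) that has common
witnesses. This contradicts Step~1. \qed
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Sigma$ be a finite set of forall-existential rules and constraints over
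triples, without equality or disjunction. CCQ entailment for context acyclic
quad-systems over $\Sigma$ is decidable iff $\Sigma$ is shareable. In that case
it is in 2EXPTIME, and in PTIME for data complexity.
\end{theorem}
\begin{proof}
If $\Sigma$ is shareable, apply Theorem~\ref{thm:dec}. Otherwise $\Sigma$ has a
private rule by Lemma~\ref{lem:main}, and Theorem~\ref{thm:undec}(ii) applies.
\qed
\end{proof}

The result can also be stated without contexts. Consider finite sets of
existential rules and constraints over arbitrary relational signatures, again
without equality or disjunction. Call a class of such sets \emph{modular} if it
contains every Datalog program and is closed under finite unions and injective
renamings of predicates.

\begin{corollary}\label{cor:greatest}
The shareable sets form a modular class. For rule sets from this class,
conjunctive query entailment is EXPTIME-complete in combined and PTIME-complete
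in data complexity. Every modular class with decidable conjunctive query
entailment is contained in it.
\end{corollary}
\begin{proof}
The lemmas above and Theorem~\ref{thm:undec}(i) do not use that there is a
single ternary predicate. They hold for any finite signature, with a context
read as a renamed copy of the signature.

Datalog programs are shareable. Renaming preserves shareability, and so does
union, since valid rules stay valid. For the upper bounds, use one context and
no BRs. There are then no Skolem terms, so $L=n+2$ suffices in
Lemma~\ref{lem:compute}, and the time is $(\|Q\|+2)^{\mathrm{poly}(n)}$. The
lower bounds are those of Datalog~\cite{DEGV}.

Suppose that a modular class contains a set $\Sigma$ that is not shareable. By
Lemma~\ref{lem:main} and Theorem~\ref{thm:undec}(i), some union of renamed
copies of $\Sigma$ and a Datalog program has undecidable entailment. This union
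belongs to the class. \qed
\end{proof}

Shareability is a semantic property. It can be recognized in two familiar cases,
but not in general. Recall that a rule is \emph{frontier-guarded} if one triple
of its body contains all variables common to body and head. The proof of the
following is in the appendix.

\begin{proposition}\label{prop:recognize}
\begin{enumerate}
\item[(i)] A frontier-guarded $\Sigma$ is shareable iff each of its rules has a
valid specialization in which no head triple contains both a universal and an
existential variable. This is decidable.
\item[(ii)] Shareability is decidable for those $\Sigma$ whose rules have a
finite Skolem chase on every finite graph.
\item[(iii)] Shareability is undecidable for arbitrary $\Sigma$.
\end{enumerate}
\end{proposition}

\section{Related Work}\label{sec:related}

\paragraph{Contexts and Quad-Systems.}
The framework, context acyclicity, and the complexity bounds for local rules
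that create no values are due to Joseph et al.~\cite{JKS}. Our bound on the
nesting of Skolem terms is a version of their argument by levels. The
sequel~\cite{JKMS} relaxes the condition on the bridge rules, obtaining the
csafe, msafe and safe classes. It keeps the chase finite and the local rules
free of existential variables. We keep the condition on the bridge rules and
classify the local semantics. Classifying individual ontologies, rather than
ontology languages, follows the approach of Lutz and Wolter~\cite{LW} to data
complexity.

\paragraph{$\forall\exists$ Rules and their Combinations.}
Levy and Rousset~\cite{LR} and Rosati~\cite{Rosati} showed that recursive rules
combined with existential axioms of description logics lead to undecidability.
Theorem~\ref{thm:undec}(i) for $\Sigma_1$ is an instance of this known
phenomenon. Baget et al.~\cite{BLMS} organized the decidable classes of
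existential rules around finite universal models, bounded treewidth and query
rewriting. They showed that unions of decidable classes are typically
undecidable, and gave sufficient conditions for combining them. The set
$\Sigma_3$ lies outside all three families. Its universal models can contain
infinite cliques, and transitivity prevents finite rewritings.

Feller et al.~\cite{FLOR} give a very general sufficient condition for
decidability, finite partitionwidth, which allows certain stratified layers of
Datalog. Without existential BRs, our $U_\sigma$ is defined from the order on
finitely many copies of $\mathbb Q$. Bare decidability in that case may
therefore also be derivable from their framework, which does not provide the
complexity bounds or the converse. Zhang et al.~\cite{ZZJ} characterize
syntactic rule languages by preservation properties. We know of no earlier
necessary and sufficient condition for copies of an arbitrary existential rule
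set to combine decidably with Datalog.

\paragraph{Origins of the Techniques.}
Having common witnesses is a form of Robinson's notion of a concurrent
relation~\cite{Robinson}. Replacing an existential variable by one constant per
rule is a known over-approximation, used for instance in model-summarising
acyclicity~\cite{MSA}. Lemma~\ref{lem:timed} uses one constant per rule and
moment, and is exact for shareable sets. The evaluation by order types in
Lemma~\ref{lem:compute} is the method of Kanellakis, Kuper and
Revesz~\cite{KKR} for Datalog with dense order constraints.

\section{Summary and Conclusion}\label{sec:conclusion}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Local semantics & Finite universal & Data & Combined\\
 & models & complexity & complexity\\
\hline
No existential variables~\cite{JKS} & always & in PTIME & in 2EXPTIME\\
Shareable & not always & in PTIME & in 2EXPTIME\\
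Not shareable & not always & undecidable$^{*}$ & undecidable\\
\hline
\end{tabular}
\medskip
\caption{CCQ entailment for context acyclic quad-systems. The second column
refers to consistent systems. The entry marked $*$ uses one plain context.}
\label{tab:results}
\end{table}

For local semantics given by finitely many forall-existential rules and
constraints, context acyclicity gives decidable query answering exactly when
witnesses can be shared. Termination of the local closure is neither necessary
nor sufficient. Whenever the problem is decidable, forward chaining over
finitely many time points solves it within the bounds known for local rules that
create no values. Table~\ref{tab:results} collects the results.

The classification does not cover built-in equality, for which
Lemma~\ref{lem:dup} fails, or disjunction, for which the proof of
Lemma~\ref{lem:main} has no single chase to work in. The undecidability proofs
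use several contexts, and cycles of BRs without existential variables, both of
which context acyclicity permits. We leave open the classification for
dependency graphs that have no cycles at all.

\appendix

\section{Proofs of Section~\ref{sec:undec}}

\begin{proof}[Theorem~\ref{thm:undec}(ii)]
Every context is now governed by $\Sigma$, which may add triples to whatever we
try to record there. We therefore use the private rule
$\beta(x_1,\dots,x_r)\to\exists y\,\Phi$ for storage as well. Let
$\Phi=\exists\vec z\,\varphi$ and $P(\vec x,y,\vec z)=\beta\cup\varphi$. Since
the rule is valid, any family of disjoint copies of $P$ maps to the chase of the
corresponding copies of $\beta$, fixing these. This map extends to the chase of
the copies of $P$.

We describe the quad-system for input $e$ together with an \emph{intended
model}. Chases used for different contexts have disjoint variables and nulls.
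Disjunctions in bodies abbreviate several BRs, and equations with constants
abbreviate substitutions.

\paragraph{Storing sets.}
A \emph{store} $A$ is a pair of new contexts $c_A,c'_A$. Let
\[
A(y)\quad\text{abbreviate}\quad
c_A\colon P(\vec g,y,\vec h)\ \wedge\ c'_A\colon P(\vec g',y,\vec h'),
\]
where $\vec g,\vec h,\vec g',\vec h'$ are fresh distinct constants. Let $X$ be
any set of elements outside $K$ and different from these constants. Interpret
$c_A$ as the chase of $P(\vec g,y,\vec h)$ with $y$ duplicated into
$X\cup\{y\}$, and $c'_A$ in the same way with its own copy of $y$. Then $A$
holds of all elements of $X$. The only other terms common to both contexts are
those of $K$. If $A(\kappa)$ held for some $\kappa\in K$, then
$\Phi(\vec x,\kappa)$ would hold in the chase of $\beta$, contradicting privacy.
So $A$ defines exactly $X$, and we may prescribe the contents of each store in
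the intended model.

\paragraph{Recognizing blocks.}
Take fresh constants $\vec o=(o_1,\dots,o_r)$. For $S\subseteq\{1,\dots,r\}$,
let $\vec x[S]$ be $\vec x$ with $x_j$ replaced by $o_j$ for all $j\notin S$.
Choose $S$ minimal under inclusion such that
\[
\beta(\vec o)\wedge\beta(\vec x)\to\exists y\ \Psi(\vec x,y),
\qquad\text{where }\Psi(\vec x,y)=\Phi(\vec x,y)\wedge\Phi(\vec x[S],y),
\]
is valid. The full set qualifies. By privacy the empty set does not, so we may
assume that $1\in S$.

Let $C_{p,j}$ be a chase of $\beta(\vec o)$ and the copies $\beta(\vec x^\ell)$
with $\ell\equiv p\pmod2$. Put
$W_{\ell,j}=\{w\mid C_{p,j}\models\Psi(\vec x^\ell,w)\}$. These sets are
nonempty. By Lemma~\ref{lem:private}, they are pairwise disjoint and consist of
nulls. Moreover, for $w\in W_{\ell,j}$,
\begin{equation}\label{eq:rigid}
C_{p,j}\models\Phi\bigl((x_1^{\ell_1},\dots,x_r^{\ell_r})[S],w\bigr)
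\quad\text{implies}\quad\ell_1=\ell.
\end{equation}
To see this, fold all copies other than $\ell$ onto $\beta(\vec o)$. This shows
that $\{i\in S\mid\ell_i=\ell\}$ also qualifies, so it equals $S$.

Define $X_{\ell,j}$, $X_\ell$, levels, and the intended contents of the contexts
$c_{p,j}$ from these chases as in part (i). Take stores $A_{p,j}$ with intended
contents $\bigcup_{\ell\equiv p}X_{\ell,j}$. Use the abbreviations
\begin{align*}
\Next_p(\vec x,\vec y)&=\textstyle\bigwedge_j\bigl(A_{p,j}(x_j)\wedge
   A_{1-p,j}(y_j)\wedge c_{p,j}\colon\Phi(\vec x[S],y_j)\bigr),\\
\Block_0(\vec y)&=(\vec y=\vec a)\vee\exists\vec x\,\Next_1(\vec x,\vec y),\\
\Block_1(\vec y)&=\exists\vec x\,\Next_0(\vec x,\vec y),
\end{align*}
and $\Block=\Block_0\vee\Block_1$. Let $\pr{succ}(x_1,y_1)$ be
$\Next_0\vee\Next_1$ with all other variables existentially quantified. The data
are $A_{0,j}(a_j)$ and $c_{p,j}\colon\beta(\vec o)$, for all $p$ and $j$. The
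BRs are (\ref{eq:feed}), with the new meaning of $\Block_p$, and
\begin{equation}\label{eq:collect2}
\Block_p(\vec x)\wedge\textstyle\bigwedge_j c_{p,j}\colon\Psi(\vec x,y_j)
\ \to\ \bigwedge_j A_{1-p,j}(y_j).
\end{equation}

Suppose that $\Next_p(\vec x,\vec y)$ holds in the intended model. Then $y_j$ is
in $A_{1-p,j}$ and occurs in $c_{p,j}$. The constant $a_j$ does not occur in
$c_{1,j}$, so $y_j\in W_{\ell,j}$ for some $\ell\equiv p$. By (\ref{eq:rigid})
and Lemma~\ref{lem:dup}, $\ell$ is the level of $x_1$, for every $j$. Hence
$x_1\in X_{\ell,1}$ and $\vec y\in X_{\ell+1}$. In particular,
$\Block_p(\vec x)$ implies that $\vec x\in X_\ell$ for some $\ell\equiv p$. As
in part (i), it follows that (\ref{eq:feed}) and (\ref{eq:collect2}) are
satisfied.

\paragraph{Storing pairs.}
Take two new contexts $\mathit{row},\mathit{col}$, a store $\mathit{Cell}$, and
the BR
\begin{multline}\label{eq:cells}
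\Block(\vec x)\wedge\Block(\vec x')\ \to\ \exists y\,\vec z\,\vec z'\\
\mathit{Cell}(y)\wedge\mathit{row}\colon P(\vec x,y,\vec z)\wedge
\mathit{col}\colon P(\vec x',y,\vec z').
\end{multline}
In the intended model, $\mathit{Cell}$ contains a new element $[i,i']$ for each
pair of natural numbers. The context $\mathit{row}$ is the chase of the copies
$P(\vec x^i,y^i,\vec z^i)$ for $i\in\mathbb N$, with $x^i_j$ duplicated into
$X_{i,j}$ and $y^i$ into $\{[i,i']\mid i'\in\mathbb N\}$. The context
$\mathit{col}$ is defined symmetrically. Then (\ref{eq:cells}) is satisfied.

Let $\At(y,x_1,x'_1)$ be the formula
\[
\mathit{Cell}(y)\wedge\Block(\vec x)\wedge\Block(\vec x')\wedge
\mathit{row}\colon\Phi(\vec x,y)\wedge\mathit{col}\colon\Phi(\vec x',y),
\]
with all other variables existentially quantified. In the chase of the copies of
$P$, the formula $\Phi(\vec x^i,y^{i'})$ fails for $i\ne i'$. Otherwise the
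image of $y^{i'}$ in the chase of the copies of $\beta$ would contradict
Lemma~\ref{lem:private}. So, in the intended model, $\At(y,u,v)$ implies that
$u\in X_{i,1}$, $v\in X_{i',1}$ and $y=[i,i']$ for some $i,i'$.

\paragraph{Simulating the program.}
Take a store $A_T$ for each derived predicate $T$ of $\Pi$. Its intended
contents are the elements $[i,i']$ such that $\Pi$ derives $T(i,i')$ from
$\mathcal N_e$. Translate each rule of $\Pi$ into BRs as follows.
\begin{itemize}
\item Replace $\pr{zero}(u)$ by $u=a_1$, and $\pr{mark}(u)$ by a
$\pr{succ}$-path of length $e$ from $a_1$ to $u$.
\item Replace each derived body atom $T(u,v)$ by
$\exists y\,(\At(y,u,v)\wedge A_T(y))$.
\item Replace the head $T(u,v)$ by $A_T(y)$ for a new variable $y$, and add
$\At(y,u,v)$ to the body.
\end{itemize}
The query is $\exists y\,A_{\pr{halt}}(y)$.

In the intended model, a match of a translated body gives, on taking levels, a
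match of the original body in the least model of $\Pi$ over $\mathcal N_e$. So
the translated rules are satisfied, and the intended model is a model. It
satisfies the query only if $\Pi$ derives a $\pr{halt}$ fact.

Conversely, consider any model. By (\ref{eq:feed}), (\ref{eq:collect2}) and the
choice of $S$, it contains blocks $\vec a^0=\vec a,\vec a^1,\dots$ with
$\Next_{\ell\bmod2}(\vec a^\ell,\vec a^{\ell+1})$. By (\ref{eq:cells}), it
contains elements $y_{i,i'}$ with $\At(y_{i,i'},a_1^i,a_1^{i'})$. By induction
on derivations, $A_T(y_{i,i'})$ holds whenever $\Pi$ derives $T(i,i')$. Hence
the query is entailed iff $\Pi$ derives a $\pr{halt}$ fact from $\mathcal N_e$.

Finally, the only TGCs are $\mathit{row}$, $\mathit{col}$ and the two contexts
of $\mathit{Cell}$. Every edge that leaves a TGC or a store $A_T$ ends in a
store $A_{T'}$ for a derived predicate $T'$. So the system is context acyclic.
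\qed
\end{proof}

\section{Proofs of Section~\ref{sec:exact}}

\begin{proof}[Proposition~\ref{prop:recognize}]
(i) In a valid specialization of the stated form, the conditions on the
witnesses do not involve $\vec x$, so it has common witnesses.

Conversely, let a rule with body $\beta(\vec x)$ have a specialization with
common witnesses. If $\vec x$ is empty, there is nothing to show. If $\beta$ is
inconsistent, substitute $x_1$ for all existential variables. Otherwise consider
the chase of $\beta(\vec x^1)\cup\beta(\vec x^2)$. Give $\vec x^i$ the colour
$i$. Give each null the colour of the terms outside $K$ in the guard triple that
created it, or any colour if there are none. By induction, no triple contains
both colours. Take a common witness for $\vec x^1$ and $\vec x^2$. If an
existential variable shares a head triple with a universal variable, its value
shares triples with terms of both colours, and so lies in $K$. Substituting
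these constants gives a valid specialization of the stated form.

There are finitely many specializations, and their validity is decidable because
conjunctive query entailment is decidable for frontier-guarded
rules~\cite{BLMS}.

(ii) Let $n\ge2$ bound the size of $\Sigma$. Every graph maps to the graph of
all triples over $K$ and one further element. Computing the Skolem chase of the
latter gives a bound $\delta$ on the depth of terms in every Skolem
chase~\cite{Marnette}. Put $k=n^{\delta+1}+1$. We claim that a specialization of
a rule has common witnesses if its $k$-fold version is valid, which the chase
decides.

We may assume that its body $\beta$ is consistent. Let $\vec w$ be a common
witness in the Skolem chase of $k$ copies of $\beta$. The terms of $\vec w$ have
fewer than $k$ leaves in total, so they mention no variable of some copy $i$.
Now add any number of further copies. Mapping copy $i$ to one of them, and
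fixing the other original copies, extends to a homomorphism of Skolem chases
that fixes $\vec w$. So $\vec w$ is a witness for every further copy as well.

(iii) Conjunctive query entailment is undecidable for rules over triples whose
predicate positions are all constants, by the reduction in~\cite[Theorem~1]{JKS}.
Given such an instance, turn the data into rules with empty bodies and the query
into a constraint. Add the rule $P(x,x')\to\exists y\,P'(x',y)$, with fresh
properties $P$ and $P'$. If the query is entailed, the resulting $\Sigma$ has no
model and is trivially shareable. Otherwise $\Sigma$ has a model, and the added
rule is private, because no other rule reads or writes $P$ or $P'$. Then
$\Sigma$ is not shareable. \qed
\end{proof}

\end{document}
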